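# Two Rectifications Suffice with Colored Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified Flow (RF) seeks one-step generation by retraining a flow on its own input-output pairs. Bansal et al. conjectured that the second flow (2-RF) is exactly straight when the source is standard Gaussian and the target is a Gaussian mixture. Pham et al. showed that this can fail once the separation of the means exceeds an absolute constant. We prove that a suitable source covariance restores straightness at every separation. Consider mixtures with a common covariance, and let $\Gamma$ be the smallest ratio of consecutive eigenvalues of the source covariance relative to it. In every dimension $d\ge3$, the largest separation up to which all such mixtures give a straight 2-RF satisfies $D_*^2=8\log\Gamma+O(\log\log\Gamma)$.

We then treat general targets. If the usual RF drift is $L$-Lipschitz, then 2-RF is exactly straight after we pad the data with Gaussian coordinates and use one colored source that depends only on $L$. The condition number of this source is $e^{O(1+L)}$, which is optimal for the construction. For mixtures with arbitrary covariances, we show that the probability of a crossing can be made arbitrarily small.

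## 1 Introduction

Flow Matching generates data by integrating an ordinary differential equation (ODE) started from noise (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023). Curved trajectories make this integration expensive. Rectified Flow (Liu et al., 2023) therefore joins the two ends of each trajectory by a segment and trains a second flow on these segments. If the segments never meet, the second flow follows them, and a single Euler step samples the target exactly.

In experiments, the second flow is already nearly straight (Liu et al., 2023; Lee et al., 2024). Bansal et al. (2024) proved exact straightness for isotropic Gaussian mixtures whose means lie within two standard deviations of each other, and conjectured it for all Gaussian mixtures. Pham et al. (2026) found sharp conditions by bounding the angle through which the flow turns the difference of two points. Their criterion covers isotropic mixtures with squared separation below $16\pi$ and log-concave targets with condition number below $e^{4\pi}$. They also gave counterexamples in both classes. Apart from cases where the drift Jacobians commute, all positive results known to us require the target to be within an absolute constant of a Gaussian.

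This leaves open whether two rectifications can suffice for general targets. We show that they can. The independent coupling, the linear interpolation and the regression objective stay the same, and the source remains Gaussian.

First, we determine the sharp amount of anisotropy that straightens all mixtures of a given separation (Theorem 1). We also show that it is enough for the means to be close *within each band of the spectrum*, whatever their total separation (Theorem 3). Second, allowing Gaussian padding, we straighten every target with a Lipschitz drift (Theorem 4). This is the standard regularity assumption in the convergence theory of RF. Theorems 2 and 5 cover mixtures with unequal covariances, up to an event of small probability.

The mechanism is that colored noise reveals different directions at different times, so the flow map is nearly triangular. Carlier et al. (2010) proved that optimal transport with an increasingly anisotropic cost converges to the triangular Knothe map. Dieleman (2024) described diffusion informally as autoregression in frequency. Spectrally shaped paths and correlated sources have been studied empirically (Ruscio and Rusch, 2026; Zarei and Kalayeh, 2026), and Dupont et al. (2019) used padding to avoid crossings in neural ODEs. Our task is to exclude every crossing at a finite anisotropy, and to find how much anisotropy this takes.

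**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. The letter $G$ denotes a standard Gaussian vector. The positive constants $c,C$ are absolute and may change between occurrences.

## 2 Preliminaries

**Rectified flow.** Let $(X_0,X_1)\sim\rho_0\otimes\rho_1$ and $X_t=(1-t)X_0+tX_1$. The first rectified flow (1-RF) solves
$$\dot Z_t=v_t(Z_t),\qquad v_t(y)=\mathbb E[X_1-X_0\mid X_t=y],\qquad Z_0\sim\rho_0 .$$
In all cases below, the drift is locally Lipschitz with linear growth. The flow is thus well defined and preserves the marginals of $X_t$ (Liu et al., 2023). We write $Z_1=\mathcal T(Z_0)$. The second flow, 2-RF, is built in the same way from $(Z_0,Z_1)$.

**Straight couplings.** Put $H_t(z)=(1-t)z+t\mathcal T(z)$. The 1-RF coupling is *straight* if $\mathbb E[Z_1-Z_0\mid H_t(Z_0)]=Z_1-Z_0$ almost surely, for almost every $t$.

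**Definition 1.** The coupling is *uniformly straight* if the maps $H_t$ are bi-Lipschitz bijections, uniformly in $t\in[0,1]$. A point $z$ is *crossed* if $H_t(z)=H_t(z')$ for some $z'\ne z$ and $t\in(0,1)$. We write $p_\times$ for the probability that $Z_0$ is crossed.

Under uniform straightness, the 2-RF drift $(\mathcal T-\mathrm{id})\circ H_t^{-1}$ is Lipschitz and its unique flow is $H_t$. The curvature parameter $\gamma_{2,T}$ of Bansal et al. then vanishes, and one Euler step is exact. In general, the 2-RF drift equals $Z_1-Z_0$ along almost every uncrossed segment.

**Gaussian mixtures.** Let $\rho_0=N(0,\Sigma_0)$ and $\rho_1=\nu*N(0,\Sigma)$, with $\Sigma_0,\Sigma\succ0$. Rectification commutes with invertible linear maps and with translations of the target (Hertrich et al., 2025, Theorem 2). We therefore assume
$$\Sigma=I,\qquad \Sigma_0=A^2,\qquad A=\mathrm{diag}(a_1,\dots,a_d),\qquad 0<a_1\le\dots\le a_d .$$
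The numbers $a_i^2$ are the eigenvalues of the original $\Sigma^{-1}\Sigma_0$. The *separation* of the mixture is the diameter of $\operatorname{supp}\nu$ in these coordinates. We set
$$\Gamma=\min_i a_{i+1}^2/a_i^2,\qquad \kappa=a_d^2/a_1^2 .$$

**A normal form.** We use the time $s=t/(1-t)$, and primes denote derivatives in $s$. Let
$$r_i(s)=\frac{s}{\sqrt{a_i^2+s^2}},\qquad R=\mathrm{diag}(r_i).$$
Direct calculation gives
$$r_i\le\min(1,s/a_i),\qquad \int_0^\infty r_i'\,ds=1,\qquad \int_0^\infty s\,r_i'\,ds=a_i. \tag{1}$$

**Lemma 1.** *Let $\rho_0=N(0,A^2)$. Let $\rho_1$ have a finite second moment and density $f$ relative to $N(0,I)$. Then $x(s)=((1-t)^2A^2+t^2I)^{-1/2}Z_t$ satisfies $x(0)=A^{-1}Z_0$, $x(\infty)=Z_1$ and*
$$x'=R'\,m_s(Rx),\qquad m_s(\theta)=\nabla_\theta\log\mathbb E f\big(\theta+(I-R^2)^{1/2}G\big). \tag{2}$$
*If $\rho_1=\nu*N(0,I)$, then $m_s(\theta)$ and $\nabla m_s(\theta)$ are the mean and covariance of $\nu_{s,\theta}(d\mu)\propto e^{\langle\theta,\mu\rangle-|R\mu|^2/2}\nu(d\mu)$.*

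As in Pham et al. (2026), we follow the difference $\xi$ of two solutions. Their segments meet at time $s_*/(1+s_*)$ exactly when
$$\xi'=R'QR\,\xi,\qquad A\xi(0)+s_*\xi(\infty)=0. \tag{3}$$
Here $Q(s)$ is the average of $\nabla m_s$ over the segment between the two arguments.

**Lemma 2.** *Let $\mathcal Q(s)$ be closed convex sets containing $\nabla m_s(\theta)$ for all $\theta$. Suppose that $|R'm_s(0)|+\sup_{Q\in\mathcal Q(s)}\|R'QR\|$ is bounded by an integrable function of $s$. Suppose also that (3) has only the zero solution, for every $s_*>0$ and every measurable choice $Q(s)\in\mathcal Q(s)$. Then the 1-RF coupling is uniformly straight.*

Both lemmas are proved in Appendix A.

## 3 Which Gaussian sources make 2-RF straight?

### 3.1 The sharp threshold for Gaussian mixtures

**Theorem 1.** *Let $D\ge1$.*

*(a) If $\Gamma\ge CD^8e^{D^2/8}$, then the 1-RF coupling is uniformly straight for every mixture with separation at most $D$.*

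*(b) If $d\ge3$ and $\Gamma\le cD^{-1}e^{D^2/8}$, then it is not straight for some mixture with eight components and separation at most $D$.*

Let $D_*$ be the supremum of the values $D$ for which all mixtures with separation at most $D$ give a straight coupling. Then, uniformly in $d\ge3$,
$$D_*^2=8\log\Gamma+O(\log\log\Gamma)\qquad\text{as }\Gamma\to\infty .$$
One source serves all means, all weights and any number of components. The theorem also applies to the standard Gaussian source. In that case $\Gamma$ is the smallest ratio of consecutive eigenvalues of the component covariance.

**Proof sketch.** Coordinate $i$ is active near $s=a_i$, where it can be stretched by at most $e^{D^2/8}$. A scalar linear flow preserves signs, so a solution of (3) needs feedback from later coordinates to earlier ones. A feedback loop loses a factor of about $\Gamma$ for each spectral gap it spans. Part (a) shows that this loss dominates in all loops at once (Appendix B.1). Part (b) builds a loop in which the stretching dominates (Appendix D.2).

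To allow unequal covariances, we use the following condition.

**Assumption 1.** After a translation, $\int e^{|\mu|^2/D^2}\nu(d\mu)\le e$ for some $D\ge1$.

It holds when the separation is at most $D$. It also covers every finite mixture $\sum_j\pi_jN(\mu_j,\Sigma_j)$ with $\Sigma_j\succ0$: take $\Sigma=\sigma^2I\preceq\Sigma_j$ and absorb the remaining covariances into $\nu$.

**Theorem 2.** *Under Assumption 1, $p_\times\le C'\Gamma^{-c'}$, where $c',C'>0$ depend only on $d$ and $D$.*

The proof is in Appendix B.2.

### 3.2 A sufficient condition at each noise level

Theorem 1 requires a gap between every pair of eigenvalues, because the means may lie in any coordinate subspace. Much less is needed when they are spread over the spectrum. Define
$$\omega_i(s)=\Big(\frac{2sa_i}{a_i^2+s^2}\Big)^{1/2},\qquad D_{\rm loc}^2=\sup_{s>0}\ \sup_{\mu,\tilde\mu\in\operatorname{supp}\nu}\ \sum_i\omega_i(s)(\mu_i-\tilde\mu_i)^2 .$$
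The weight $\omega_i(s)$ is at most one, and it is small unless $a_i$ is comparable to $s$.

**Theorem 3.** *If $D_{\rm loc}\le2$, then the 1-RF coupling is uniformly straight.*

The proof is in Appendix B.3. The result contains Theorems 7 and 10 of Bansal et al. (2024), the second of which requires the component covariance to have condition number below three.

Here anisotropy helps. For example, take a white source and component variances $i^{-2}$, so that $a_i=i$. Theorem 3 applies whenever the normalized mean differences satisfy $(\mu_i-\tilde\mu_i)^2\le c/i$. Their total squared separation can be of order $\log d$.

In high dimension, a random orientation spreads any given set of means.

**Corollary 1.** *Let $\nu$ have $K$ atoms and separation at most $D$, where $D\ge1$. Let $N=\lceil6D^2\rceil\le d$. Split a uniformly random orthonormal basis into $N$ groups whose sizes differ by at most one, with projections $\Pi_i$. For $\Sigma_0=\sum_i16^i\Pi_i$, the 1-RF coupling is uniformly straight with probability at least $1-NK^2e^{-d/(14N)}$.*

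## 4 Straightness for general targets

Padding produces this spreading for any target, in any dimension.

**Definition 2.** A *lift* consists of a unit vector $w\in(0,\infty)^N$ and scales $0<a_1\le\dots\le a_N$. It replaces the source and target by the following laws on $\mathbb R^N\otimes\mathbb R^d$:
$$\tilde\rho_0=N\big(0,\mathrm{diag}(a_i^2)\otimes I_d\big),\qquad \tilde\rho_1=\mathrm{Law}\big(w\otimes X_1+((I_N-ww^\top)\otimes I_d)\,G\big),$$
where $G$ is independent of $X_1$. Its condition number is $\kappa=a_N^2/a_1^2$.

Up to a rotation, the lifted target is $X_1$ followed by independent standard Gaussian coordinates. A lifted sample $(x_1,\dots,x_N)$ gives the sample $\sum_iw_ix_i$ of $\rho_1$.

**Theorem 4.**

*(a) For every $L\ge0$ there is a lift with $a_i=4^i$ and $N\le C(1+L)$ that has the following property in every dimension. Suppose $\rho_1$ has a density and a finite second moment, and its RF drift from $N(0,I_d)$ is $L$-Lipschitz for all $t\in(0,1)$. Then the lifted 1-RF coupling is uniformly straight.*

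*(b) For every $\chi\ge1$, one lift with $a_i=4^i$ and $N\le C\log(1+\chi)$ does the same for all $\rho_1\propto e^{-U}$ with $U\in C^2$ and $\chi^{-1}I\preceq\nabla^2U\preceq I$.*

*(c) Let $d\ge3$. For every lift, there is a finite Gaussian mixture with a $C(1+\log\kappa)$-Lipschitz drift whose lifted coupling is not straight.*

Parts (a) and (c) show that $\log\kappa\asymp L$ is necessary and sufficient for large $L$. For log-concave targets, part (b) makes $\kappa$ polynomial in $1+\chi$. If rare crossings are allowed, the dependence on the separation of a mixture also becomes polynomial, up to an iterated logarithm in the exponent.

**Theorem 5.** *Let $\rho_1=\nu*N(0,I_d)$ satisfy Assumption 1. Let $K\le\infty$ be the size of $\operatorname{supp}\nu$, and put $\ell=\min(d,\log K)$. If $0<\delta<1$ and*
$$N\ge C\log(1+D^2)\,\big(1+\ell+\log(N/\delta)\big),$$
*then a lift with $a_i=4^i$, depending only on $N$ and $D$, has $p_\times\le\delta$.*

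The proofs are in Appendices C and D.3.

**Remark 1.** By (10) and (11) below, one evaluation of the lifted drift needs only one evaluation of the original drift $v_t$.

**Remark 2.** The proofs of Theorems 3, 4(a), 4(b) and 5 use the boundary condition only to place $0$ on the segment from $\xi_i(0)$ to $\xi_i(\infty)$. They therefore apply equally to the coupling $(A^{-1}Z_0,Z_1)$, so the second round can use white noise.

## 5 Conclusion

With a suitable Gaussian source, two rectifications give exact one-step sampling for every finite mixture with a common covariance. With padding, they do so for every target with a Lipschitz drift. The required anisotropy is determined up to polynomial factors in $D$ in the first case, and up to the constant in the exponent in the second. These results concern exact population drifts and do not address estimation error.

**Open problem.** For unequal covariances, our results make $p_\times$ small but do not show that it vanishes. Does every finite Gaussian mixture admit a Gaussian source with $p_\times=0$?

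# Appendix

Integrals in $s$ run over $(0,\infty)$ unless limits are shown.

## A Proofs for the normal form

### A.1 Proof of Lemma 1

Write $X_0=AG$. The rescaled interpolant is $Y_s=RX_1+(I-R^2)^{1/2}G$. The rescaling is deterministic and invertible, so $x'=\mathbb E[Y_s'\mid Y_s=x]$. Eliminating $G$ gives
$$Y_s'=R'(I-R^2)^{-1}(X_1-RY_s).$$
Given $Y_s=x$, the law of $X_1$ is $N(\theta,I-R^2)$ reweighted by $f$, where $\theta=Rx$. Differentiating the Gaussian density in $\theta$ gives
$$m_s(\theta)=(I-R^2)^{-1}\mathbb E[X_1-\theta\mid Y_s=x],$$
which proves (2).

For a mixture, $f(y)=\int e^{\langle\mu,y\rangle-|\mu|^2/2}d\nu$. The expectation in (2) is then $\int e^{\langle\theta,\mu\rangle-|R\mu|^2/2}d\nu$. Differentiating its logarithm once and twice gives the last claim. ∎

### A.2 Proof of Lemma 2

Let $\mathcal J$ be the set of matrices $J(\infty)$, where $J'=R'QRJ$, $J(0)=I$ and $Q(s)\in\mathcal Q(s)$ is measurable.

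This set is compact. Indeed, the coefficients $R'QR$ have a common integrable bound, so any sequence of them has a weakly convergent subsequence in $L^1$. The limit is admissible by convexity and Mazur's lemma. By Arzelà–Ascoli, a further subsequence of the solutions converges uniformly on $[0,\infty]$. Its limit solves the limiting integral equation.

The matrix $(1-t)A+tJ$ is invertible for all $J\in\mathcal J$ and $t\in[0,1]$. For $0<t<1$ this is the hypothesis, and at the endpoints it is automatic. By compactness, its singular values are bounded above and away from zero.

For any two starting points, there is $J\in\mathcal J$ with
$$H_t(z)-H_t(z')=\big((1-t)A+tJ\big)A^{-1}(z-z').$$
Hence $H_t$ is uniformly bi-Lipschitz. Its range is closed, and is open by invariance of domain, so $H_t$ is onto. ∎

## B Proofs for Gaussian mixtures

### B.1 Proof of Theorem 1(a)

A law supported on a set of diameter $D$ has covariance at most $D^2I/4$. By Lemmas 1 and 2, it suffices to apply the following result with $L=\max(1,D^2/4)$.

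**Proposition 1.** *Let $L\ge1$ and $\Gamma\ge10^7L^4e^{L/2}$. If $Q(s)$ is symmetric and $0\preceq Q(s)\preceq LI$, then (3) has only the zero solution.*

*Proof.* Set
$$\epsilon=\Gamma^{-1/2},\quad p=e^{L/2},\quad B=12L,\quad \beta=\epsilon^2(1+\log(1/\epsilon)),\quad \eta=B\max(\epsilon,p\beta).$$
The function $y^2(1+\log(1/y))$ increases on $(0,1]$, and $Le^{-L/4}\le4/e$. The hypothesis therefore gives $\max(\epsilon,p\beta)\le1/(2000L^3)$. In particular, $\eta\le1/(100L^2)$.

For $j>i$, put $y=a_i/a_j\le\epsilon^{j-i}$. By (1),
$$\int r_i'r_j\le\frac{a_i}{a_j},\qquad \int r_i'r_j^2\le\int_0^\infty\frac{\min(1,y^2u^2)}{(1+u^2)^{3/2}}\,du\le y^2\Big(1+\log\frac1y\Big)\le\beta^{j-i}. \tag{4}$$

Suppose that $\xi\ne0$. Put $\lambda_i=a_i/s_*$, so that $\xi_i(\infty)=-\lambda_i\xi_i(0)$. Define
$$q_i=\min\big(p,\max(1,\lambda_i)\big),\qquad W_i=W_0\prod_{k=1}^i(Bq_k),$$
where $W_0>0$ is the smallest number such that $\sup_s|\xi_i(s)|\le W_i$ for all $i$. Note that $\sum_{j\le i}W_j\le2W_i$. We will contradict the minimality of $W_0$.

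**Bounding the initial values.** For $j>i$ we claim that
$$\frac{q_i\cdots q_j}{\max(1,\lambda_j)}\le\max(1,p\epsilon)^{j-i}.$$
If $\lambda_j\le1$, the left side is one. Otherwise, let $l$ be the first index in $[i,j]$ with $\lambda_l>1$. The left side is then at most $p^{j-l}\lambda_l/\lambda_j\le(p\epsilon)^{j-l}$, which proves the claim.

The boundary condition gives $|\xi_j(0)|\le W_j/\max(1,\lambda_j)$. Combining this with the claim,
$$\frac{a_i}{a_j}|\xi_j(0)|\le\eta^{j-i}\frac{W_i}{q_i}\qquad(j>i). \tag{5}$$

**Bounding a coordinate before it is active.** Let $\Theta_i=\sup_{s\le a_i\sqrt L}\sum_jr_j|\xi_j|$. All entries of $Q$ are at most $L$ in absolute value. For $s\le a_i\sqrt L$, integrating (3) therefore gives $|\xi_j(s)|\le|\xi_j(0)|+Lr_j(s)\Theta_i$. On this range, $r_j\le\sqrt L\,a_i/a_j$. Using these bounds and (5) for $j>i$,
$$\Theta_i\le2W_i+\sqrt L\,W_i\sum_{n\ge1}\eta^n+L^2\Theta_i\sum_{n\ge1}\epsilon^{2n}\le3W_i+\tfrac12\Theta_i .$$
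Thus $\Theta_i\le6W_i$, and
$$|\xi_j(s)|\le|\xi_j(0)|+6Lr_j(s)\cdot\begin{cases}W_i&\text{for }s\le a_i\sqrt L,\\ W_j&\text{for all }s.\end{cases} \tag{6}$$
For $s\le a_j\sqrt L$, the second bound is the first with $i=j$. For larger $s$, it follows from $r_j\ge1/\sqrt2$.

**Solving one coordinate.** Write $\xi_i'=r_ir_i'Q_{ii}\xi_i+f_i$, where $|f_i|\le Lr_i'\sum_{j\ne i}r_j|\xi_j|$. The function $P(s)=\exp\int_0^sr_ir_i'Q_{ii}$ is nondecreasing, with $P(0)=1$ and $P_\infty=P(\infty)\le p$. Variation of constants and the boundary condition give
$$\xi_i(s)=\frac{\lambda_i}{\lambda_i+P_\infty}\int_0^s\frac{P(s)}{P(u)}f_i(u)\,du-\frac{P_\infty}{\lambda_i+P_\infty}\int_s^\infty\frac{P(s)}{P(u)}f_i(u)\,du .$$
The second kernel, including its prefactor, is at most one. The first is at most $\min(p,\lambda_i)\le q_i$. When $u\ge a_i\sqrt L$, the first is also at most $P_\infty/P(u)\le e^{L(1-r_i(u)^2)/2}<2$. Hence
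$$\sup_s|\xi_i|\le q_iE_i+2F_i,\qquad E_i=\int_0^{a_i\sqrt L}|f_i|,\qquad F_i=\int_0^\infty|f_i| .$$

**Closing the estimate.** The indices $j<i$ contribute at most $2LW_{i-1}=W_i/(6q_i)$ to each of $E_i$ and $F_i$. For $j=i+n$, use (4), (5), (6) and $W_j\le(Bp)^nW_i$. This gives
$$\frac{q_iE_i}{W_i}\le\frac16+\sum_{n\ge1}\big(L\eta^n+6L^2p\beta^n\big),\qquad \frac{F_i}{W_i}\le\frac16+\sum_{n\ge1}\big(L\eta^n+6L^2(Bp\beta)^n\big).$$
Both right sides are at most $\frac16+14L^2\eta\le\frac16+0.14$. Therefore $\sup_s|\xi_i|\le0.92\,W_i$ for every $i$, a contradiction. ∎

### B.2 Proof of Theorem 2

Assumption 1 and Jensen's inequality give $\int|\mu|^2d\nu\le D^2$. By Jensen's inequality again, the normalizing constant of $\nu_{s,\theta}$ is at least $e^{-D|\theta|-D^2/2}$. Since $\langle\theta,\mu\rangle\le|\mu|^2/(2D^2)+D^2|\theta|^2/2$,
$$\log\int e^{|\mu|^2/(2D^2)}\,d\nu_{s,\theta}\le1+\tfrac12D^2(1+|\theta|)^2. \tag{7}$$
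It follows that $m_s$ is locally Lipschitz, uniformly in $s$, and that $|m_s(\theta)|\le2D^2(1+|\theta|)$. As $\int\|R'\|\le d$, Grönwall's inequality gives
$$1+|x(s)|\le e^{2dD^2}(1+|x(0)|).$$

Fix a solution $x$, and let $x+\xi$ be any other solution. Put $h=R\xi$ and $g=m_s(Rx+h)-m_s(Rx)$. Apply Lemma 7 (Appendix E) to $\nu_{s,Rx}$ with $\lambda=1/(4D^2)$. By (7),
$$|g|^2\le L\langle g,h\rangle,\qquad L=C_1(1+|x(0)|)^2,$$
where $C_1\ge1$ depends only on $d$ and $D$.

Set $Q=gg^\top/\langle g,h\rangle$ if $g\ne0$, and $Q=0$ otherwise. Then $0\preceq Q\preceq LI$ and $\xi'=R'QR\xi$. By Proposition 1, the starting point is uncrossed whenever $\Gamma\ge Ce^L$. Since $x(0)$ is standard Gaussian,
$$p_\times\le\mathbb P\big(C_1(1+|G|)^2>\log(\Gamma/C)\big)\le C'\Gamma^{-c'}. \qquad∎$$

### B.3 Proofs of Theorem 3 and Corollary 1

Let $\Omega=\mathrm{diag}(\sqrt{\omega_i})$, and let $D<\infty$ be the separation. The matrix $\Omega\nabla m_s\Omega$ is the covariance of a law on a set of diameter at most two. We may therefore use Lemma 2 with
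$$\mathcal Q(s)=\{Q:\ \|Q\|\le D^2/4,\ \|\Omega Q\Omega\|\le1\}.$$
The substitution $s=a_i\tan\vartheta$ gives
$$\int\frac{s^2r_i'^2}{\omega_i}=\frac{a_i}4\int_0^{\pi/2}(\sin2\vartheta)^{3/2}d\vartheta\le\frac{a_i}4,\qquad \int\frac{r_i^2}{s^2\omega_i}=\frac1{a_i}\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{\sin2\vartheta}}\le\frac\pi{a_i}. \tag{8}$$

Let $\xi$ solve (3). Put $g=QR\xi$ and $\mathcal E_i=\int s^{-2}\omega_ig_i^2$. These integrals are finite because $|g|=O(\min(s,1))$. By the boundary condition, $0$ lies between $\xi_i(0)$ and $\xi_i(\infty)$. Hence Cauchy–Schwarz and (8) give
$$\sup_s\xi_i^2\le\Big(\int r_i'|g_i|\Big)^2\le\frac{a_i}4\mathcal E_i .$$
Since $|\Omega g|\le|\Omega^{-1}R\xi|$, we obtain
$$\sum_i\mathcal E_i\le\sum_i\frac\pi{a_i}\sup_s\xi_i^2\le\frac\pi4\sum_i\mathcal E_i .$$
Thus every $\mathcal E_i$ vanishes and $\xi=0$. This proves Theorem 3.

For the corollary, summing two geometric series gives
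$$\sum_i\min(s/4^i,\,4^i/s)^{1/2}\le4. \tag{9}$$
Each $\Pi_i$ has rank $k\in[d/(2N),2d/N]$. For a fixed $y\neq0$ and a uniformly random projection $\Pi$ of rank $k<d$, Lemma 2.2 of Dasgupta and Gupta (2003) gives
$$\mathbb P\big(|\Pi y|^2\ge2k|y|^2/d\big)\le e^{-k(1-\log2)/2}.$$
Take a union bound over the projections and the differences of atoms. With the stated probability, $|\Pi_iy|^2\le4D^2/N$ for all of them. Then (9) gives $D_{\rm loc}^2\le16\sqrt2D^2/N\le4$. ∎

## C Proofs for general targets

### C.1 The lifted flow

Let $f$ be the density of $\rho_1$ relative to $N(0,I_d)$. Its Föllmer drift is
$$u_\tau(\theta)=\nabla_\theta\log\mathbb Ef(\theta+\sqrt{1-\tau}\,G).$$
The lifted target has relative density $f(\sum_iw_ix_i)$. In blocks $x_i\in\mathbb R^d$, equation (2) becomes
$$x_i'=w_ir_i'\,u_{\tau}(\theta),\qquad \theta=\sum_jw_jr_jx_j,\qquad \tau=\tau(s)=\sum_jw_j^2r_j^2. \tag{10}$$
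For the original problem with source $N(0,I_d)$, Lemma 1 reads
$$v_t(y)=\frac{2t-1}{\sigma_t^2}\,y+\frac{1-t}{\sigma_t^2}\,u_{t^2/\sigma_t^2}\Big(\frac{ty}{\sigma_t^2}\Big),\qquad \sigma_t^2=t^2+(1-t)^2. \tag{11}$$
In the rest of this appendix, $a_i=4^i$.

**Lemma 3.** *Let $\xi$ be bounded and satisfy the boundary condition in (3). Suppose that $\xi_i'=w_ir_i'g$ and $|g|\le\Lambda(s)|h|$, where $h=\sum_jw_jr_j\xi_j$. If*
$$\Lambda_i:=w_i^2\int r_i'(s)\sqrt{s/a_i}\,\Lambda(s)\,ds\le\frac15\qquad\text{for all }i,$$
*then $\xi=0$.*

*Proof.* By (1), $M=\sup_s|h(s)|/\sqrt s$ is finite. Zero is a convex combination of $\xi_i(0)$ and $\xi_i(\infty)$, so
$$\sup_s|\xi_i|\le\int|\xi_i'|\le M\sqrt{a_i}\,\Lambda_i/w_i .$$
Insert this bound in the definition of $h$. By (1) and (9), $|h(s)|/\sqrt s\le4M/5$. Hence $M=0$ and $\xi=0$. ∎

**Lemma 4.** *Let $\tau_0>0$, and suppose that $\alpha=(1+1/\tau_0)^{1/N}-1\le1$. The weights $w_i^2=\alpha\tau_0(1+\alpha)^{i-1}$ sum to one. If $\Lambda(s)=\Psi(s)/(\tau_0+\tau(s))$ with $\Psi\ge0$, then*
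$$\Lambda_i\le8\alpha\int\Psi\,d\pi_i,$$
*where $\pi_i(ds)=\frac12r_i'(s)(1+s/a_i)\,ds$ is a probability measure.*

*Proof.* We have $\tau_0+\sum_{l\le j}w_l^2=\tau_0(1+\alpha)^j$ for $0\le j\le N$. Take $j=\min(i,\lfloor\log_4s\rfloor)$. Since $r_l^2\ge1/2$ for $l\le j$,
$$\tau_0+\tau(s)\ge\tfrac12\tau_0(1+\alpha)^j\ge\tfrac14\tau_0(1+\alpha)^i\min(1,\sqrt{s/a_i}).$$
The first inequality is trivial when $j\le0$, and the second uses $1+\alpha\le2$. Hence $w_i^2\sqrt{s/a_i}/(\tau_0+\tau)\le4\alpha(1+s/a_i)$. By (1), $\pi_i$ has mass one. ∎

### C.2 Proof of Theorem 4(a) and (b)

**Part (a).** In (11), we have $|2t-1|\le\sigma_t^2\le1$. Also $|v_t(0)|\le\mathbb E|X_1-X_0|+L\,\mathbb E|X_t|$, which is bounded in $t$. Therefore
$$\|\nabla u_\tau\|\le\frac{L+1}{\sqrt{\tau(1-\tau)}}=:\Lambda,\qquad |u_\tau(0)|=O\big((1-\tau)^{-1/2}\big).$$
We use Lemma 2 with $\mathcal Q(s)=\{ww^\top\otimes Q_0:\|Q_0\|\le\Lambda(s)\}$. Its integrability condition holds because $\tau\asymp s^2$ at zero, while $1-\tau\asymp s^{-2}$ and $r_i'\asymp s^{-3}$ at infinity. It remains to check the condition of Lemma 3.

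Take $k=\lceil40(L+1)\rceil$, $N=2k-1$ and $w_i^2=\min(i,2k-i)/k^2$. Since $r_j$ decreases with $j$,
$$\tau\ge r_i^2\sum_{j\le i}w_j^2,\qquad 1-\tau\ge(1-r_i^2)\sum_{j\ge i}w_j^2 .$$
One of the two sums is at least $1/2$, and the other is at least $k^2w_i^4/2$. Thus $\sqrt{\tau(1-\tau)}\ge\frac k2w_i^2r_i\sqrt{1-r_i^2}$. Substituting $y=s/a_i$ gives
$$\Lambda_i\le\frac{2(L+1)}k\int_0^\infty\frac{dy}{\sqrt{y(1+y^2)}}\le\frac{8(L+1)}k\le\frac15 .$$

**Part (b).** Differentiation gives $\nabla u_\tau=(1-\tau)^{-2}S-(1-\tau)^{-1}I$. Here $S$ is the covariance of $N(\theta,(1-\tau)I)$ reweighted by $f$. The potential of this law has Hessian $\nabla^2U+\frac\tau{1-\tau}I$.

By the Brascamp–Lieb and Cramér–Rao inequalities, a potential with Hessian between $b_1I$ and $b_2I$ gives a covariance between $b_2^{-1}I$ and $b_1^{-1}I$. It follows that
$$0\preceq\nabla u_\tau\preceq(\tau+1/\chi)^{-1}I .$$
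By (11), $v_t$ is Lipschitz, so integrability holds as in part (a). Apply Lemma 4 with $\tau_0=1/\chi$, $\Psi=1$ and $N=\lceil80\log(1+\chi)\rceil$. Then $\alpha\le1/40$ and $\Lambda_i\le1/5$. Lemmas 3 and 2 finish the proof. ∎

### C.3 Proof of Theorem 5

The lifted target is a mixture with means $w\otimes\mu$, so its flow is well defined by (7). Use the weights of Lemma 4 with $\tau_0=D^{-2}$. Then $\alpha\le2\log(1+D^2)/N\le1$.

By preservation of marginals, $\theta(s)$ in (10) has the law of $\tau\mu+\sqrt\tau G$ with $\mu\sim\nu$. Moreover, $u_\tau(\theta)=\mathbb E[\mu\mid\theta]$. Let $\tilde\mu$ be a conditionally independent copy of $\mu$ given $\theta$. Put
$$\lambda=\frac{\tau+D^{-2}}{32},\qquad \psi_s=\log\mathbb E\big[e^{\lambda|\mu-\tilde\mu|^2}\mid\theta=\theta(s)\big].$$

**Bounding $\psi_s$.** The vector $\tilde G=(\theta-\tau\tilde\mu)/\sqrt\tau$ is standard Gaussian, and $\sqrt\tau(\mu-\tilde\mu)=\tilde G-G$. Let $|G|_*$ be the supremum of $|\langle G,e\rangle|$ over the unit directions $e$ joining two points of $\operatorname{supp}\nu$, or zero if $K=1$. Then $\sqrt\tau|\mu-\tilde\mu|\le|G|_*+|\tilde G|_*$. By Cauchy–Schwarz,
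$$\mathbb Ee^{\tau|\mu-\tilde\mu|^2/16}\le\mathbb Ee^{|G|_*^2/4}\le\min(2^{d/2},K^2),\qquad \mathbb Ee^{|\mu-\tilde\mu|^2/(16D^2)}\le\mathbb Ee^{|\mu|^2/(4D^2)}\le e .$$
Another application of Cauchy–Schwarz gives $\mathbb Ee^{\psi_s}\le e^{\ell+1}$ for each $s$.

Jensen's inequality now gives $\mathbb E\exp\int\psi_s\,d\pi_i\le e^{\ell+1}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\int\psi_s\,d\pi_i\le\ell+1+\log(N/\delta)\qquad\text{for all }i .$$

**Excluding crossings.** Fix a trajectory in this event. By Lemma 7, for *every* $h$,
$$|u_\tau(\theta(s)+h)-u_\tau(\theta(s))|\le\frac{64(1+\psi_s)}{\tau_0+\tau}\,|h| .$$
Lemma 4 yields $\Lambda_i\le512\alpha(\ell+2+\log(N/\delta))$. This is at most $1/5$ by the assumption on $N$. By Lemma 3, no other segment meets the segment of this trajectory. ∎

## D Proofs for non-straightness

### D.1 Prescribing the covariance along a trajectory

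A *schedule* consists of times $0=s_0<\dots<s_n=\infty$ and vectors $e_1,\dots,e_n$. Its *terminal matrix* is $J(\infty)$, where $J(0)=I$ and $J'=R'e_je_j^\top RJ$ on $(s_{j-1},s_j)$.

The next lemma places antipodal pairs of means along an axis and activates them in turn. Pham et al. (2026, Theorem 4.2) introduced this device for white noise.

**Lemma 5.** *Let the vectors of a schedule lie in an $A$-invariant subspace $E$, and let $e_0\perp E$ be a unit vector. Suppose its terminal matrix satisfies $\det(A+s_*J)<0$ for some $s_*>0$. Then some mixture with means $\pm e_j+(j/n)e_0$, $1\le j\le n$, has a 1-RF coupling that is not straight. Its squared separation is at most $1+4\max_{j\ge1}|e_j|^2$.*

*Proof.* The function $\varrho(s)=\langle e_0,R(s)e_0\rangle$ is strictly increasing. For a large number $y$, give each of the two means of index $j$ a weight proportional to $\exp(-\frac yn\sum_{l<j}\varrho(s_l))$. Start (2) at $x(0)=ye_0$.

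For $\theta\in E^\perp$, the two means in each pair have equal weight under $\nu_{s,\theta}$. The trajectory therefore stays in $E^\perp$. Since $m_s$ is bounded, $x(s)=ye_0+O(1)$, uniformly in $s$ and $y$. The logarithm of the ratio between the weights of pairs $j+1$ and $j$ under $\nu_{s,Rx}$ is thus
$$\frac yn\big(\varrho(s)-\varrho(s_j)\big)+O(1).$$
As $y\to\infty$, pair $j$ takes all the weight for $s\in(s_{j-1},s_j)$. Hence $\nabla m_s(Rx)\to e_je_j^\top$ boundedly on this interval. Writing $\Phi$ for the map $x(0)\mapsto x(\infty)$, we conclude that $\nabla\Phi(ye_0)\to J$.

Fix $y$ so large that $F_s=A+s\Phi$ has a negative Jacobian determinant at $ye_0$ for all $s$ near $s_*$. The map $F_s$ is at bounded distance from the linear map $A+sI$, so it has degree one. By Sard's theorem, it has a regular value with a preimage of negative Jacobian determinant. As the degree is one, this value has a second preimage. Two disjoint open sets are therefore mapped diffeomorphically onto the same open set.

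For $t=s/(1+s)$ we have $H_t(Ax)=(1-t)F_s(x)$. So, for an interval of times, $H_t$ is not injective on any set of full measure. Straightness would make $Z_0=H_t(Z_0)-t(Z_1-Z_0)$ a function of $H_t(Z_0)$ for almost every $t$, a contradiction. ∎

### D.2 Proof of Theorem 1(b)

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Let $A=\mathrm{diag}(\epsilon,1)$ with $0<\epsilon\le1$. Let $L\ge2$ and $\epsilon^2\ge C_0\sqrt L\,e^{-L/2}$. Then there is a schedule of four vectors with $|e_j|^2\le L$ such that $A^{-1}J$ has two distinct negative eigenvalues.*

*Proof.* Take
$$e_1=(1,-1),\quad e_2=(\sqrt L,0),\quad e_3=(1,1),\quad e_4=(0,\sqrt L),$$
with $s_1=\epsilon/3$, $s_2=3\epsilon$ and $s_3=3\epsilon+L^{-1/2}\le4$. The second and fourth phases are diagonal, so
$$M:=\epsilon A^{-1}J=\mathrm{diag}(1,q)\,J^+\,\mathrm{diag}(p,1)\,J^-,\qquad p=e^{2L/5},\qquad q=\epsilon\exp\frac{L}{2(1+s_3^2)} .$$
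Here $J^-$ and $J^+$ are the transition matrices of the first and third phases. By (1), $\|J^\pm\|\le e^4$.

The coefficient matrix of the third phase has nonnegative entries. So does that of the first phase, after conjugation by $\mathrm{diag}(1,-1)$. The Picard series therefore give $J^+_{12}J^-_{21}\le0$ and
$$J^+_{21}\ge\int_{s_2}^{s_3}r_2'r_1\ge\frac c{\sqrt L},\qquad -J^-_{12}\ge\int_0^{s_1}r_1'r_2\ge c\epsilon .$$
With $k=c^2\epsilon/\sqrt L$, we obtain
$$\operatorname{tr}M\le e^8(p+q)-kpq,\qquad 0<\det M\le e^{16}pq .$$
If $kp$ and $kq$ both exceed $4e^8$, then $\operatorname{tr}M<-2\sqrt{\det M}$, which proves the lemma. We check that this holds when $C_0$ is large.

- We have $kp\ge c^2\sqrt{C_0}\,L^{-1/4}e^{3L/20}$.
- If $\epsilon\le L^{-1/2}$, then $s_3^2\le16/L$. Hence $kq\ge c^2\epsilon^2L^{-1/2}e^{L/2-8}\ge c^2e^{-8}C_0$.
- If $\epsilon>L^{-1/2}$, then $kq\ge c^2L^{-3/2}e^{L/34}$. The hypothesis forces $L\ge2\log C_0$, so this is large too. ∎

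To prove the theorem, choose $i$ with $a_{i+1}^2/a_i^2=\Gamma$. Rescaling $A$ and $s$ together, we may assume $a_{i+1}=1$. Put $\epsilon=\Gamma^{-1/2}$ and $L=(D^2-1)/4$. If the constant $c$ in the theorem is small enough, then $1\le\Gamma\le cD^{-1}e^{D^2/8}$ implies the hypotheses of Lemma 6.

Place that schedule in the plane $E$ of coordinates $i$ and $i+1$. Its terminal matrix is the identity on $E^\perp$. The two distinct negative eigenvalues make $\det(A+s_*J)$ negative for some $s_*>0$. Apply Lemma 5 with a third coordinate vector as $e_0$. The resulting mixture has eight components and squared separation at most $1+4L=D^2$. ∎

### D.3 Proof of Theorem 4(c)

Apply Lemma 6 with $\epsilon=1$ and a fixed large $L$. Each phase is then the exponential of a positive semidefinite matrix of rank one. This gives fixed vectors $b_1,\dots,b_4\in\mathbb R^2\subset\mathbb R^d$ and a fixed $\bar t\in(0,1)$ such that
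$$M_0=e^{b_4b_4^\top}\cdots e^{b_1b_1^\top},\qquad \det\big(I+\bar t(M_0-I)\big)<0. \tag{12}$$

**Choosing a time window.** For the given lift, $\tau(2a_N)-\tau(a_1/2)\ge3/5$. Hence there is $\bar s>0$ with
$$\beta:=\bar s\sum_iw_i^2r_i(\bar s)r_i'(\bar s)=\frac{\bar s\,\tau'(\bar s)}2\ge\frac{3}{10\log(4\sqrt\kappa)} .$$
Let $\eta\in(0,1)$ be a small absolute constant. For $j=1,\dots,4$, use the vector $w\otimes b_j/\sqrt{\beta\eta}$ when $s/\bar s\in(1+(j-1)\eta,1+j\eta)$. Use the zero vector before and after these four phases. Let $J$ be the terminal matrix.

**Comparison with (12).** Conjugate by $\mathrm{diag}\big(\sqrt{r_i(\bar s)/r_i'(\bar s)}\big)\otimes I$, which commutes with $A$. Write $\tilde J$ for the conjugate of $J$. Define the unit vector $\zeta$ by $\zeta_i=w_i\sqrt{\bar s\,r_i(\bar s)r_i'(\bar s)/\beta}$.

In the time $(s/\bar s-1)/\eta\in[0,4]$, the coefficient matrix of phase $j$ is $\hat\zeta\check\zeta^\top\otimes b_jb_j^\top$, where
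$$\hat\zeta_i=\zeta_i\frac{r_i'(s)}{r_i'(\bar s)},\qquad \check\zeta_i=\zeta_i\frac{r_i(s)}{r_i(\bar s)} .$$
The derivatives of $\log r_i$ and $\log r_i'$ in $\log s$ are at most three in absolute value. Both vectors are therefore within $C\eta$ of $\zeta$. Duhamel's formula gives
$$\big\|\tilde J-I-\zeta\zeta^\top\otimes(M_0-I)\big\|_1\le C\eta .$$

Let $\Delta=\mathrm{diag}(s_*/(a_i+s_*))$, and choose $s_*$ by continuity so that $\zeta^\top\Delta\zeta=\bar t$. We use the inequality
$$|\det(I+X)-\det(I+Y)|\le\|X-Y\|_1\,e^{1+\|X\|_1+\|Y\|_1}$$
(Simon, 2005, Theorem 3.4). Together with $\|\Delta\|\le1$ and $\det(I+XY)=\det(I+YX)$, it gives
$$\frac{\det(A+s_*J)}{\det(A+s_*I)}=\det\big(I+(\Delta\otimes I)(\tilde J-I)\big)=\det\big(I+\bar t(M_0-I)\big)+O(\eta),$$
with an absolute implied constant. By (12), this is negative when $\eta$ is small enough.

**The mixture.** Apply Lemma 5 with $E=\mathbb R^N\otimes\mathbb R^2$ and $e_0=w\otimes b_0$, where $b_0$ is the third coordinate vector of $\mathbb R^d$. All the means have the form $w\otimes\mu$, so the mixture is the lift of a mixture in $\mathbb R^d$. Its separation satisfies $D^2\le1+C/\beta\le C(1+\log\kappa)$. By (11), the original drift has Lipschitz constant at most $1+D^2/4$. ∎
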